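# The Volume Cost of Sample-Centered Uncertainty Sets for Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of $m$ balls centered at sampled points in $\mathbb R^d$ can be calibrated to a target probability mass with a training sample whose size does not depend on $d$. We ask how close its volume can come to the minimum when both the distribution and the norm are chosen as favorably as possible. For log-concave distributions we determine the best-case exponent for every $m$. The optimum is attained by the density proportional to $e^{-|u|}$ with Euclidean balls. With subexponentially many balls, the volume exceeds the minimum by a factor of at least $2^{d/2-o(d)}$. A polynomial factor requires $d^{(1/4-o(1))d}$ balls in the best case and $d^{(1-o(1))d}$ balls in the worst case, and both exponents are exact. We also prove a finite-sample lower bound that holds for every density and every data-dependent choice of radii.

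## I. Introduction

This paper concerns the approximation of a chance constraint $\Pr(F(x,\boldsymbol u)\le 0)\ge\alpha$ by a robust constraint
$$F(x,u)\le 0\quad\text{for all }u\in\mathcal U.$$
Here $x$ is a decision, $\boldsymbol u$ is a random vector in $\mathbb R^d$, and the uncertainty set $\mathcal U$ has probability at least $\alpha$. Many sets have enough mass, and volume is a standard measure of how conservative they are.

Sets of minimum volume can be estimated from data [1], [2], but the estimates are often hard to optimize over. An alternative is to learn a tractable shape from one sample and calibrate its size on another [3]. Alexeenko and Bitar [4] take the shape to be a union of balls centered at sampled points $\bar{\boldsymbol u}_1,\dots,\bar{\boldsymbol u}_m$:
$$\mathcal U(r)=\bigcup_{i=1}^m\{u:\|u-\bar{\boldsymbol u}_i\|\le r\}.\tag{1}$$
Their mass guarantee is dimension-free and leaves the norm and the number $m$ to the user. They leave the effect of $m$ on volume open.

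Sets of the form (1) originate in support estimation [5]. They have since appeared in probabilistic conformal prediction [6], along with variants that discard some centers [6] or vary the radii [7]. Zheng and Zhu [7] show that their variant converges to the minimum-volume set in fixed dimension, under conditions on the density.

It is no surprise that (1) can be large when the norm is badly matched to the distribution. We ask the opposite question. *If the distribution is well behaved and the norm is ideally matched to it, how small can the set be?*

### A. Contribution and Related Work

We prove three results.

1. For every density and norm, a union of subexponentially many sample-centered balls obeys a Pythagorean lower bound on its volume, whatever its radii (Theorem 1).
2. Over all log-concave distributions and all norms, the smallest ratio of the volume of (1) to the minimum volume is $\exp\{(1+o(1))\,d\,\Gamma(d^{-1}\ln m)\}$, up to polynomial factors, in the sense made precise in Theorem 2. The function $\Gamma$ is explicit and strictly positive. The lower bound extends to mixtures of components of equal size.
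3. With the best norm for each distribution, the number of balls needed for a polynomial ratio ranges from $d^{(1/4+o(1))d}$ to $d^{(1+o(1))d}$ over the log-concave class (Theorem 3 and Corollary 1).

The closest high-dimensional work is that of Gao, Shan, Srinivas and Vijayaraghavan [8]. They observe that a well-chosen sample-centered ball is within a factor $2$ in radius of the best ball. They improve this to $1+d^{-1/2+o(1)}$ in volume radius by using ellipsoids with computed centers. Their lower bounds are computational and concern worst-case inputs. Ours hold for every log-concave input and for unions of any size. To our knowledge, no such bound was previously available.

Two ingredients come from earlier work. Szarek and Voiculescu [9] used rearrangement to obtain Pythagorean inequalities for restricted Minkowski sums, and the proof of Theorem 1 follows their idea. Lemma 2 is a form of the concentration of information for log-concave laws, where exponential profiles are known to be extremal [10]. Section II-C describes the relation to random coding.

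### B. Organization

Section II defines the volume ratio and the function $\Gamma$. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

### C. Notation

We write $|x|$ for the Euclidean norm of a vector and $|S|$ for the volume of a set. The Euclidean unit ball is $B$, and $\kappa_d=|B|$. The *volume radius* of $S$ is $\operatorname{vr}(S)=(|S|/\kappa_d)^{1/d}$. The symmetric decreasing rearrangement of a function $h\ge0$ is $h^*$. We put $\psi(b)=b-1-\ln b$. Random vectors are set in boldface.

The level $\alpha\in(0,1)$ is fixed, and $c,C$ are positive constants that depend only on $\alpha$. An event holds *with high probability* if its probability tends to one as $d\to\infty$, uniformly over the distributions, norms and values of $m$ under consideration.

## II. Uncertainty Set Volume

### A. The Volume Ratio

Let the centers be drawn independently from a distribution $\mu$ with density $f$. The norm is arbitrary. It may depend on $\mu$, $m$ and $\alpha$, but not on the centers. If $K$ is a ball of this norm centered at the origin, we write $\mathcal U_K=\bigcup_i(\bar{\boldsymbol u}_i+K)$.

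Let $V(\beta)$ be the least volume of a set of mass $\beta$, and let $\omega(\beta)=(V(\beta)/\kappa_d)^{1/d}$. Equivalently, $\omega(\beta)$ is the $\beta$-quantile of $|\boldsymbol y|$ when $\boldsymbol y$ has density $f^*$. As in [4], the covering level $\rho(\beta)$ is the least $r$ with $\mu(\mathcal U(r))\ge\beta$.

**Definition 1 (Volume ratios).**
$$W=\frac{|\mathcal U(\rho(\alpha))|}{V(\alpha)},\qquad W^+=\frac{|\mathcal U(\rho(\alpha+1/d))|}{V(\alpha)}.$$

We bound $W$ from below and $W^+$ from above. Any calibration that reaches mass $\alpha$ has volume ratio at least $W$. By [4, Corollary 1] with tolerance $1/(2d)$, a training sample of size $O(d^2\ln(2/\delta))$ gives a ratio in $[W,W^+]$ with probability at least $1-\delta$. Both bounds therefore apply to the estimator of [4].

### B. The Extremal Exponent $\Gamma$

The best case is governed by a convex program in the plane. Let $z_0=(1,0)$ and define
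$$I(z)=|z|-1-\ln z_2\quad(z_2>0),\qquad J(s)=\min\{I(z):|z-z_0|\le s\}.$$
The function $I$ is convex and nonnegative, and it vanishes only at $(0,1)$. Hence $J$ is convex and decreases continuously and strictly from $\infty$ to $0$ on $(0,\sqrt2]$. For $R\ge0$, let $s_R\in(0,\sqrt2]$ solve $J(s_R)=R$, and put
$$G(s)=J(s)+\ln s,\qquad \Gamma(R)=G(s_R)=R+\ln s_R.$$

The program has an explicit solution. For $t\in[0,1)$, let $b=1/(1+t-t^2)$ and $z=b\,(t,\sqrt{1-t^2})$. Both $\nabla I(z)$ and $z_0-z$ are nonnegative multiples of $(1,-1/\sqrt{1-t^2})$. So $z$ is optimal for
$$s=|z-z_0|=b\sqrt{(1-t^2)(2-t^2)},$$
and these radii exhaust $(0,\sqrt2]$. It follows that
$$R=\psi(b)-\tfrac12\ln(1-t^2),\qquad \Gamma(R)=b-1+\tfrac12\ln(2-t^2).\tag{2}$$
Setting $t=0$ and expanding at $t=1$ give
$$\Gamma(0)=\tfrac12\ln2,\qquad G(s)\sim \tfrac18 s^4\ \ (s\to0),\qquad \Gamma(R)\sim\tfrac18e^{-4R}\ \ (R\to\infty).\tag{3}$$

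The triangle with vertices $0,z_0,z$ has area $z_2/2\le bs/2$, so $G(s)\ge\psi(b)$. Since $b\le1$,
$$\tfrac12(1-b)^2\le G(s)\le\tfrac12\ln2.\tag{4}$$
As $b<1$ for $t>0$, the function $\Gamma$ is positive everywhere.

**Lemma 1.** *If a triangle has sides $a\le1$, $b$ and $\sigma\le s$, and area $S/2$, then $Se^{1-b}\le e^{-J(s)}$.*

*Proof.* For $a=1$ this is the definition of $J$. If $b^2+\sigma^2\ge1$, open the angle between the sides $b$ and $\sigma$ until $a=1$. The angle stays at most $\pi/2$, so $S$ does not decrease.

If $b^2+\sigma^2<1$, put $b'=\sqrt{1-\sigma^2}\in(b,1]$. Then $Se^{1-b}\le\sigma be^{1-b}\le\sigma b'e^{1-b'}$, which is the value for a right triangle with $a=1$. ∎

### C. Comparison to Random Coding

The centers in (1) form a random codebook of rate $R=d^{-1}\ln m$, drawn from the source distribution itself. Such codebooks are known to be suboptimal in general. Their limiting distortion is known for a given source, an additive distortion measure and a fixed rate [11], [12]. In that setting, those results identify the calibrated radius.

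Our problem differs in three ways. We optimize over distributions and norms with no product structure. We need the volume of the union, so overlap between the balls matters. We also allow $R$ to grow with $d$, which is the only regime in which polynomial ratios occur.

## III. Sharp Volume Bounds

We use three standard facts.

- *Riesz's inequality* [13, Theorem 3.7]. For integrable $g,h,\ell\ge0$, the integral $\iint g(x)h(y)\ell(x-y)\,dx\,dy$ does not decrease when $g,h,\ell$ are replaced by $g^*,h^*,\ell^*$.
- *Preservation of log-concavity* [14]. Convolutions of log-concave functions are log-concave, as is the survival function of a log-concave density on $\mathbb R$. By the Brunn–Minkowski inequality, $f^*$ is log-concave whenever $f$ is.
- A convolution of radially nonincreasing functions is radially nonincreasing.

Suppose that $0\le g\le\lambda$, $\int g\le\lambda|aB|$ and $\operatorname{vr}(K)=s$. Then
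$$\iint g(x)h(y)\mathbf 1_K(x-y)\,dx\,dy\le\lambda\int h^*(y)\,|aB\cap(y+sB)|\,dy.\tag{5}$$
Indeed, after rearrangement $g^*$ is integrated against the radially nonincreasing function $h^**\mathbf 1_{sB}$. Under the two constraints on $g$, this integral is largest for $\lambda\mathbf 1_{aB}$.

### A. Arbitrary Densities and Radii

**Theorem 1.** *Let $d\ge3$, $\delta\in(0,1)$ and $\varepsilon\in(0,\alpha)$, and suppose that*
$$\eta:=\sqrt{d^{-1}\ln(dm^2/\varepsilon^2)}<1.$$
*For every density and every norm, the following holds with probability at least $1-\delta$. Every union $\mathcal U$ of balls centered at $\bar{\boldsymbol u}_1,\dots,\bar{\boldsymbol u}_m$, with arbitrary radii and $\mu(\mathcal U)\ge\alpha$, satisfies*
$$\operatorname{vr}(\mathcal U)^2\ge(1-\eta)\big(\omega(\alpha-\varepsilon)^2+\omega(\delta/m)^2\big).\tag{6}$$

The first term is essentially the size that any valid set must have. The second is the cost of centering at data. When the two are asymptotically equal and $\ln m=o(d)$, the volume radius is inflated by at least $\sqrt2-o(1)$. Radii may be zero and may depend on both the sample and $\mu$, so discarding centers or adapting radii does not avoid the bound.

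*Proof.* Put $a=\omega(\alpha-\varepsilon)$ and $b=\omega(\delta/m)$. Let $K$ be the ball with volume radius $s=\sqrt{(1-\eta)(a^2+b^2)}$. Let $A$ be a minimum-volume set of mass $\alpha-\varepsilon$. It consists of the largest values of $f$, so $g=f\mathbf 1_{A^c}\le1/|A|$. Define
$$L=\Big\{y:\int_{y+K}g\ge\varepsilon/m\Big\}.$$

Suppose that $\operatorname{vr}(L)\ge b$. Apply (5) with $h$ the uniform density on a subset of $L$ of volume radius $b$. This gives
$$\varepsilon/m\le\Pr(|a\boldsymbol z_1-b\boldsymbol z_2|\le s),$$
where $\boldsymbol z_1,\boldsymbol z_2$ are independent and uniform on $B$. Rotate this pair to
$$(\boldsymbol y_1,\boldsymbol y_2)=(a\boldsymbol z_1-b\boldsymbol z_2,\ b\boldsymbol z_1+a\boldsymbol z_2)/\sqrt{a^2+b^2}.$$
The new pair has density at most $\kappa_d^{-2}$ and satisfies $|\boldsymbol y_1|^2+|\boldsymbol y_2|^2\le2$. The probability above is therefore at most
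$$\int_0^{1-\eta}\tfrac d2\,t^{d/2-1}(2-t)^{d/2}\,dt\le\frac{(1-\eta^2)^{d/2}}{\eta}\le\frac{\varepsilon}{m\eta\sqrt d}<\frac\varepsilon m.$$
For the first inequality, the integrand is the derivative of $(t(2-t))^{d/2}$ multiplied by $(2-t)/(2-2t)\le1/\eta$.

This contradiction shows that $\operatorname{vr}(L)<b$, and hence $\mu(L)<\delta/m$. With probability at least $1-\delta$, no center lies in $L$, and then $\mu(\mathcal U_K)<\mu(A)+\varepsilon=\alpha$. A union of mass $\alpha$ must therefore include a ball larger than $K$. ∎

The form of (6) is sharp for every radially nonincreasing density. Take $m>\ln(1/\delta)$ and $\alpha+\varepsilon<1$. With probability at least $1-\delta$, some center has length at most $b'=\omega(m^{-1}\ln(1/\delta))$. Put $\tau=\sqrt{2d^{-1}\ln(1/\varepsilon)}$. The bound $e^{-d\tau^2/2}$ on the measure of a spherical cap shows that the Euclidean ball about this center with squared radius $(1+\tau)(\omega(\alpha+\varepsilon)^2+b'^2)$ has mass at least $\alpha$.

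### B. The Best Case

We return to a common radius and allow $m$ to be arbitrarily large.

**Assumption 1.** The distribution $\mu$ is a mixture of $k$ log-concave distributions whose minimum volumes at level $\alpha$ coincide.

The case $k=1$ is the whole log-concave class. Gaussian mixtures whose covariance matrices have a common determinant also qualify, whatever their means and weights.

**Theorem 2.** *Fix $\theta\in(0,1)$. Let $m\ge1$ and $R=d^{-1}\ln m$.*

*(a) Under Assumption 1, for every norm, with high probability*
$$\ln W\ge(1-\theta)\,d\,\Gamma(R)-\frac{35}{\theta}\ln d-2\ln k.$$

*(b) For $f(u)\propto e^{-|u|}$ and the Euclidean norm, with high probability*
$$\ln W^+\le(1+\theta)\,d\,\Gamma(R)+4\ln d.$$

Since $\Gamma>0$, no exponential number of balls removes the exponential loss for a log-concave law. The loss comes from the placement of the centers: for the density in (b), one ball centered at the mean has exactly the minimum volume.

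The proof of (a) has two steps. Rearrangement shows that the balls must be large (Lemmas 2 and 3). Log-concavity then shows that they cannot overlap much before the target mass is reached (Lemma 4). From here on, $d$ is sufficiently large.

**Lemma 2.** *Let $f$ be log-concave with $\omega(\alpha)=1$. Then:*

*(i) For some $\xi$ with $|\xi|\le3\sqrt{d^{-1}\ln d}$ and all $y$,*
$$f^*(y)\le\frac2{\kappa_d}\,e^{(d-1)(1+\xi)(1-|y|)}.$$

*(ii) $\mu\{f>4/\kappa_d\}\le\alpha-c/d$ and $V(\alpha+2/d)\le C\,V(\alpha)$.*

*Proof.* Write $f^*(y)=e^{-\varphi(|y|)}$, with $\varphi$ convex, nondecreasing and lower semicontinuous. If $\boldsymbol y$ has density $f^*$, then $|\boldsymbol y|$ has the log-concave density $d\kappa_dt^{d-1}e^{-\varphi(t)}$. At its mode $t_0$, the number $(d-1)/t_0$ is a subgradient of $\varphi$. Monotonicity of $\varphi$ gives $\kappa_dt_0^de^{-\varphi(t_0)}\le1$. Hence
$$f^*(y)\le\kappa_d^{-1}t_0^{-d}\,e^{(d-1)(1-|y|/t_0)}.\tag{7}$$

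So $|\boldsymbol y|/t_0$ has density at most $de^{-(d-1)\psi(t)}$, and it lies within $3\sqrt{d^{-1}\ln d}$ of $1$ with high probability. Its $\alpha$-quantile is $1/t_0=:1+\xi$, which gives the bound on $\xi$. Substituting in (7) and using $(1+\xi)e^{-\xi}\le1$ proves (i).

The survival function of $|\boldsymbol y|$ is log-concave and equals $1$ at zero. Therefore $-\ln(1-\beta)/\omega(\beta)$ is nondecreasing in $\beta$. This gives $\omega(\alpha+2/d)\le1+C/d$. It also shows that a set of volume radius at most $1-1/d$ has mass at most $1-(1-\alpha)^{1-1/d}\le\alpha-c/d$. The set $\{f>4/\kappa_d\}$ is such a set, because its volume is at most $\kappa_d/4\le\kappa_d(1-1/d)^d$. ∎

**Lemma 3.** *Let $f$ be as in Lemma 2, and let $0\le g\le4/\kappa_d$ with $\int g\le1$. If $\operatorname{vr}(K)=s\le\sqrt2$ and $\tau\in(0,1)$, then*
$$\iint g(x)f(y)\mathbf 1_K(x-y)\,dx\,dy\le Q_\tau(s):=d^{16/\tau}s^de^{-(1-\tau)dG(s)}.$$

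*Proof.* For $|y|=b\le1+s$, let $S(b)/2$ be the largest area of a triangle with vertices $0,x,y$, where $x\in B\cap(y+sB)$. This intersection lies in a cylinder with axis $\mathbb Ry$, length $2s$ and radius $S(b)/b$. Apply (5) with $a=1$, then Lemma 2(i), and integrate in polar coordinates. The double integral is at most
$$16\,d\,s\,\frac{\kappa_{d-1}}{\kappa_d}\int_0^{1+s}\big(S(b)\,e^{(1+\xi)(1-b)}\big)^{d-1}db.\tag{8}$$

Lemma 1 gives $S(b)e^{1-b}\le se^{-G(s)}$. The bound $S(b)\le bs$ gives $S(b)e^{1-b}\le se^{-\psi(b)}$, and $\psi(b)\ge(1-b)^2/6$ for $b\le3$. Taking the geometric mean of these two bounds with weights $1-\tau$ and $\tau$,
$$S(b)e^{(1+\xi)(1-b)}\le s\,e^{-(1-\tau)G(s)-\tau(1-b)^2/6+\xi(1-b)}\le s\,e^{-(1-\tau)G(s)+3\xi^2/(2\tau)}.$$

Now use $d\xi^2\le9\ln d$, $\kappa_{d-1}/\kappa_d\le\sqrt d$ and (4). They bound (8) by $68\,d^{3/2+27/(2\tau)}s^de^{-(1-\tau)dG(s)}$, which is at most $Q_\tau(s)$. ∎

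**Lemma 4.** *If $\mu$ is log-concave and $\mathbb E\,\mu(\mathcal U_K)\le\alpha$, then $|\mathcal U_K|\ge m|K|/d$ with probability at least $1-C/d$.*

*Proof.* The function $p(x)=\mu(x+K)$ is log-concave, so $\min\{p(x+z),p(x-z)\}\le p(x)$. Since $K$ is symmetric, $p(x+z)\le p(x)$ for at least half of the points $z\in K$. Counting only the points that lie in exactly one ball,
$$\mathbb E|\mathcal U_K|\ge m\,\mathbb E\int_K\big(1-p(\boldsymbol u+z)\big)^{m-1}dz\ge\frac{m|K|}2\,\mathbb E\big(1-p(\boldsymbol u)\big)^{m}.$$
The last expectation equals $1-\mathbb E\,\mu(\mathcal U_K)\ge1-\alpha$.

Moving one center changes the volume by at most $|K|$. By the Efron–Stein inequality, the variance of the volume is at most $m|K|^2$. For $m\ge d$, the claim follows from Chebyshev's inequality. For $m<d$, it follows from $|\mathcal U_K|\ge|K|$. ∎

*Proof of Theorem 2.* By passing to subsequences, it suffices to treat sequences of instances along which $R\to R_\infty\in[0,\infty]$.

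*Part (a).* Write $\mu=\sum_j\pi_j\mu_j$, with component densities $f_j$. Rescale so that each component has minimum volume $\kappa_d$ at level $\alpha$. Then $V(\alpha)\le k\kappa_d$. We first choose $s\le\sqrt2$ and $\tau$ such that, for large $d$,
$$m\,Q_\tau(s)\le d^{-2},\qquad ms^d\ge d^{-2-32/\theta}e^{(1-\theta)d\Gamma(R)}.\tag{9}$$

- If $R_\infty<\infty$, fix $s<s_{R_\infty}$ with $R_\infty+\ln s>(1-\theta)\Gamma(R_\infty)$. Since $J(s)>R_\infty$, we can fix $\tau$ with $J(s)-\tau G(s)>R_\infty$. Both inequalities then hold with an exponential margin.
- If $R_\infty=\infty$, take $\tau=\theta/2$ and define $s$ by equality in the second condition. Then $se^R\to1$, so $G(s)\sim\Gamma(R)$ by (3). The first condition follows.

Let $K$ be the ball with volume radius $s$, and let $g_j=f_j\mathbf 1\{f_j\le4/\kappa_d\}$. By Lemma 2(ii),
$$\mu(\mathcal U_K)\le\alpha-\frac cd+\sum_{j=1}^k\pi_j\sum_{i=1}^m\int_{\bar{\boldsymbol u}_i+K}g_j.$$
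Apply Lemma 3 to each pair of components. By (9), the double sum has expectation at most $d^{-2}$. With high probability, therefore, $\mu(\mathcal U_K)<\alpha$, and so $\mathcal U_K\subseteq\mathcal U(\rho(\alpha))$.

Now condition on the component labels of the centers. Some component $j$ supplies $m'\ge m/k$ of them. By the same estimate, the union of their balls has expected $\mu_j$-mass at most $\alpha-c/d+d^{-2}\le\alpha$. Lemma 4 gives $|\mathcal U_K|\ge m'|K|/d$ with high probability. Thus $W\ge ms^d/(dk^2)$, and (9) proves (a).

*Part (b).* Under the density proportional to $e^{-|u|}$, the length $|\boldsymbol u|$ has the Gamma distribution with shape $d$. Its $(\alpha+2/d)$-quantile is $D=d+O(\sqrt d)$. Rescale so that $\mu(B)=\alpha+2/d$. Lemma 2(ii) gives $V(\alpha)\ge c\kappa_d$, and Stirling's formula gives
$$f(u)=\frac{D^de^{-D|u|}}{d!\,\kappa_d}\ge\frac{c}{\kappa_d\sqrt d}\,e^{D(1-|u|)}.$$

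For $s\le\sqrt2$, let $p=\min_{x\in B}\mu(x+sB)$. The minimum is attained at $|x|=1$. In cylindrical coordinates about $\mathbb Rx$, using $\kappa_{d-1}/\kappa_d\ge c\sqrt d$,
$$p\ge c\,d\int_{|z-z_0|\le s,\ z_2>0}z_2^{d-2}e^{D(1-|z|)}\,dz.$$

Let $\hat z$ be the minimizer from Section II-B, so that $|\hat z|=b$ and $s/\sqrt2\le\hat z_2\le s$. Contract the disc $\{|z-z_0|\le s\}$ toward $\hat z$ by the factor $1/d$. The image has area $\pi s^2/d^2$. On it, the integrand is at least a constant multiple of its value at $\hat z$. Hence
$$p\ge\frac cd\,e^{-dJ(s)+(D-d)(1-b)}.$$

By (4), $|D-d|(1-b)\le C\sqrt{dG(s)}\le\tau dG(s)+C^2/\tau$. For each fixed $\tau>0$ and large $d$, we obtain
$$p\ge d^{-2}s^de^{-(1+\tau)dG(s)}.\tag{10}$$
If $mp\ge d$, the expected uncovered mass in $B$ is at most $e^{-d}$. In that case, with high probability, $\mu(\mathcal U(s))\ge\alpha+1/d$ and $W^+\le Cms^d$. It remains to choose $s$.

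- If $0<R_\infty<\infty$, fix $s\in(s_{R_\infty},\sqrt2)$ with $R_\infty+\ln s<(1+\theta)\Gamma(R_\infty)$. Since $J(s)<R_\infty$, (10) with small $\tau$ gives $mp\ge d$.
- If $R_\infty=\infty$, define $s$ by $ms^d=d^3e^{(1+\theta)d\Gamma(R)}$. Again $G(s)\sim\Gamma(R)$, and (10) with $\tau=\theta/2$ gives $mp\ge d$.
- If $R_\infty=0$, we argue directly. The distance between two independent draws tends to $\sqrt2$ in probability. For any fixed $s>\sqrt2$, the mass of the first ball thus tends to one in probability, and $W^+\le Cms^d$ with high probability. Take $\ln s<(1+\theta)\Gamma(0)$.

In each case (b) follows. ∎

### C. The Worst Case

For large $R$, Theorem 2 gives a best-case exponent of about $dm^{-4/d}/8$. We next find the order of the exponent for the least favorable log-concave law, still allowing the best norm.

**Theorem 3.** *(a) For every log-concave distribution there is a norm such that, for each $m\ge8^d$, with high probability*
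$$\ln W^+\le3\,d\,m^{-1/d}+3\ln d.$$

*(b) For the uniform distribution on $[0,1]^d$, every norm and every $m$, with high probability*
$$\ln W\ge\tfrac16\,d\,m^{-1/d}-2\ln d.$$

The main step in (a) is an application of Jensen's inequality, similar to one used by Cover and Zhang [15] for entropies of sums.

*Proof. Part (a).* Let $A$ be a convex minimum-volume set of mass $\alpha+2/d$, and let $K$ be any symmetric convex body. The function $p(x)=\mu(A\cap(x+K))$ is log-concave, so $1/p$ is convex with values in $(0,\infty]$. By Jensen's inequality and Tonelli's theorem,
$$\int_A\frac{d\mu(x)}{p(x)}\le\frac1{|K|}\int_A\int_{x+K}\frac{dy}{p(y)}\,d\mu(x)=\frac{|\{p>0\}|}{|K|}\le\frac{|A+K|}{|K|}.$$
Since $(1-p)^m\le1/(mp)$, it follows that
$$\mathbb E\,\mu(A\setminus\mathcal U_K)\le\frac{|A+K|}{m|K|}.\tag{11}$$

We choose the norm by a classical averaging argument. The function $x\mapsto|A\cap(x-A)|$ is supported on $2A$ and has integral $|A|^2$. After a translation, we may therefore assume that $A_0=A\cap(-A)$ has volume at least $2^{-d}|A|$. Take $A_0$ as the unit ball, and let $K=rA_0$, where
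$$\frac r{1+r}=\Big(\frac{d^2|A|}{m|A_0|}\Big)^{1/d}\le2\Big(\frac{d^2}m\Big)^{1/d}.$$
For $m\ge8^d$ and large $d$, this gives $r\le3m^{-1/d}$.

We have $m|K|=d^2(1+r)^d|A|\ge d^2|A+K|$. By (11) and Markov's inequality, $\mu(\mathcal U_K)\ge\alpha+1/d$ with probability at least $1-1/d$. On this event, Lemma 2(ii) gives $W^+\le Cd^2(1+r)^d$, which proves (a).

*Part (b).* Put $T=dm^{-1/d}/6$, and let $K$ be the ball with $m|K|=e^T/d$. The difference of two independent draws has density $\prod_i(1-|z_i|)_+\le e^{-\|z\|_1}$. The set $\{\|z\|_1\le T\}$ has volume $(2T)^d/d!\le(2eT/d)^d$. Hence
$$\mathbb E\,\mu(\mathcal U_K)\le m\int_Ke^{-\|z\|_1}dz\le m\Big(\frac{2eT}d\Big)^d+m|K|e^{-T}=\Big(\frac e3\Big)^d+\frac1d.$$
With high probability, $\mu(\mathcal U_K)<\alpha$ by Markov's inequality, and $|\mathcal U_K|\ge e^T/d^2$ by Lemma 4. Since $V(\alpha)\le1$, (b) follows. ∎

Call a sequence of instances *efficient* if $W\le d^{O(1)}$ with probability tending to one. Theorems 2 and 3, together with (3) and the positivity and continuity of $\Gamma$, give the following.

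**Corollary 1.** *Among log-concave distributions:*

*(a) The condition $m^{1/d}=\Omega\big((d/\ln d)^{1/4}\big)$ is necessary for efficiency, whatever the distribution and norm. It is sufficient for $f(u)\propto e^{-|u|}$ with the Euclidean norm.*

*(b) The condition $m^{1/d}=\Omega(d/\ln d)$ is sufficient for every distribution with a suitable norm. It is necessary for the cube, whatever the norm.*

## IV. Examples

### A. The Tradeoff Between $m$ and Volume

The table evaluates (2). The last row is the smallest limiting inflation of the volume radius that any log-concave distribution and norm can achieve.

| $t$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $m^{1/d}=e^R$ | 1 | 1.047 | 1.182 | 1.533 | 2.302 |
| $e^{\Gamma(R)}$ | 1.414 | 1.189 | 1.083 | 1.024 | 1.004 |

The inflation carries over to the robust constraint. By Urysohn's inequality, the average of $\max_{u\in\mathcal U}x^\top u$ over unit vectors $x$ is at least $\operatorname{vr}(\mathcal U)$. For a spherically symmetric log-concave law, this average is thus at least $W^{1/d}$ times its value for the minimum-volume ball.

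### B. Multimodal Distributions

Suppose that the coordinates of $\boldsymbol u$ are independent, with a common bounded density of finite entropy $h$. Such a law may have exponentially many modes. Fix $\gamma>0$.

By Chernoff's bound, $\{f>e^{-d(h-\gamma)}\}$ has exponentially small mass. So does every set of volume at most $e^{d(h-2\gamma)}$. By the law of large numbers, $V(\alpha)\le e^{d(h+\gamma)}$ for large $d$. Hence, if $\ln m=o(d)$, $\delta=1/d$ and $\varepsilon=\alpha/2$, both terms in (6) equal $(1+o(1))\,\omega(\alpha)^2$. The volume ratio is then at least $2^{d/2-o(d)}$ with probability tending to one, for every norm and every choice of radii.

Some condition on component sizes is needed in Assumption 1. Take the equal mixture of $N(0,I_d)$ and $N(0,\sigma^2I_d)$, with $0<\sigma<1$, $\alpha>1/2$, $m=d$ and Euclidean balls. With high probability, some center comes from the narrow component. A ball of radius $(1+o(1))\sqrt{(1+\sigma^2)d}$ about it covers almost all the mass. Thus $W^{1/d}\le\sqrt{1+\sigma^2}+o(1)$, which is below $\sqrt2$. Theorem 1 gives the matching lower bound.

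## V. Conclusion

The mass of a sample-centered union of balls can be calibrated without dependence on dimension, but its excess volume grows exponentially even in the most favorable log-concave case. No norm avoids this loss. Reducing it to a polynomial factor takes between $d^{(1/4+o(1))d}$ and $d^{(1+o(1))d}$ balls, each of which contributes a robust constraint.

We have not optimized the logarithmic terms, and the norm in Theorem 3(a) depends on the distribution. The exact constant in the worst-case exponent of Theorem 3 remains open.
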